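# Task-Optimal Exploration in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long an agent must explore an unknown linear dynamical system to complete a task, without treating the dimension as a constant. Existing theory answers this question asymptotically, through a Fisher-information design criterion. We show that this criterion is the first in a sequence, with one design problem for each derivative of the optimal decision. The sequence characterizes the sample complexity up to logarithmic factors, for every stable system, every analytic decision map and every norm on decisions. One algorithm attains this complexity at every instance, and no adaptive algorithm improves on it at more than a small fraction of the instances in a statistical neighborhood. The result holds after a burn-in quadratic in the dimension, and this exponent is optimal. When the available designs are known and the task is polynomial, there is no burn-in at all. The Fisher criterion can underestimate the risk by nearly a factor of the dimension, and every fixed truncation of the sequence can be wrong by a polynomial factor.

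## 1 Introduction

An agent that knows its task need not learn every part of its environment equally well. Wagenmaker, Simchowitz and Jamieson (2021) made this precise for linear dynamical systems. They showed that, as the horizon $T$ grows, the best excess risk is of order $\Phi/T$, where $\Phi$ is the value of a task-weighted experiment design problem.

Their bounds have remainders that are polynomial in the dimension. They therefore leave open what happens in large systems, which is where directed exploration has the most to offer. We ask:

> *Q1. At a given horizon, in a system of large dimension, what determines how well a task can be completed?*
>
> *Q2. The best experiment depends on the unknown system. Can an agent find it as quickly as it can use it?*
>
> *Q3. Does one method work for smooth and non-smooth losses alike?*

For Q1, we attach a design problem with value $\Phi_j$ to the $j$-th derivative of the optimal decision. The number of steps needed to reach risk $\epsilon$ is essentially
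$$\max_{j}\ (\Phi_j/\epsilon)^{1/j}.$$
For Q2, the agent should solve these problems from the highest order down. The experiment that is optimal for the higher derivatives reveals just enough to plan the next one. For Q3, the argument works in any norm.

### 1.1 Main Contributions

1. We give an algorithm, CASCADE, that attains this complexity at every instance. Its only additive error decays exponentially in the number of rounds.
2. We prove a matching lower bound for all adaptive algorithms. It holds at most instances of a neighborhood, rather than only at the worst one.
3. Both bounds allow arbitrary norms. This answers, for norm losses, the question of Wagenmaker et al. (2021) about a common treatment of smooth and non-smooth losses.
4. We show that every order $j$ can dominate, that certainty equivalence can lose a further factor of the dimension, and that our burn-in has the optimal exponent.

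### 1.2 Pure Exploration with Analytic Tasks

We study the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad w_t\overset{\text{iid}}\sim\mathcal N(0,I).$$
Write $d=d_x+d_u$, $z_t=(x_t,u_t)$ and $\theta=(A,B)\in\mathbb R^{d_x\times d}$. The learner chooses $T$ inputs adaptively along one trajectory. Under every $\theta$ they must satisfy $\mathbb E\sum_t|u_t|^2\le\gamma^2T$. The learner then outputs a decision $\hat a$ in a separable Banach space and incurs
$$\mathcal R(\hat a;\theta)=\|\hat a-f(\theta)\|_\theta^2 .$$
The optimal decision map $f$ and the norms $\|\cdot\|_\theta$ are known. Each norm is extended to a complex norm with $\max(\|v\|,\|w\|)\le\|v+iw\|\le\|v\|+\|w\|$, using the Hermitian extension in the Euclidean case. The symbol $|\cdot|$ is the Euclidean norm, and $C,c$ denote universal constants.

**Assumption 1.** The system $\theta_\star$ is stable. For a known $S\ge2$ and some $F$:

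- $\max_\omega\|(e^{i\omega}I-A_\star)^{-1}\|_{\rm op}$, $\|\theta_\star\|_{\rm op}$, $\gamma$ and $1/\gamma$ are at most $S$.
- $f$ extends holomorphically to the complex ball $\|\theta-\theta_\star\|_{\rm op}<1/S$, on which $\|f\|_{\theta_\star}\le F$.
- For real $\theta$ in this ball, $\|\cdot\|_\theta$ and $\|\cdot\|_{\theta_\star}$ are within a factor of two.

### 1.3 Examples and Applications

**Example 1.1 (Identification in any norm).** Take $f(\theta)=\theta$ with, for instance, the operator norm.

**Example 1.2 (Identification for robust control).** Let $f(\theta)$ be the transfer function $\omega\mapsto(e^{i\omega}I-A)^{-1}B$, with a weighted $\mathcal H_\infty$ norm. A Neumann series gives the holomorphic extension.

**Example 1.3 (LQR).** Take costs $R_x,R_u\succeq I$, Riccati solution $P$ and optimal gain $f(\theta)$. A stabilizing gain $K=f(\theta)+\Delta$ has excess cost
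$$\operatorname{tr}\big(\Delta^\top(R_u+B^\top PB)\Delta\,\Sigma_K\big),$$
where $\Sigma_K\succeq I$ is the closed-loop state covariance (Fazel et al., 2018). Define $\|\Delta\|_\theta^2$ by replacing $\Sigma_K$ with $\Sigma_{f(\theta)}$.

The linearized Riccati equation has an inverse of norm at most $\|P\|_{\rm op}$. The holomorphic implicit function theorem, applied in the operator norm, therefore gives Assumption 1 with $S$ polynomial in $\gamma^{\pm1}$ and the operator and $\mathcal H_\infty$ norms of the problem, and with $F\le\operatorname{poly}(S)\sqrt d$. The excess cost and $\mathcal R$ both dominate $\|\Delta\|_{\rm F}^2$, so they are within a factor of two once either is below $1/\operatorname{poly}(S)$.

### 1.4 Related Works

**Experiment design for control.** Wagenmaker and Jamieson (2020) study active identification in operator norm. The task-dependent theory of Wagenmaker et al. (2021) was extended to nonlinear systems by Wagenmaker, Shi and Jamieson (2023) and Lee et al. (2024). These works optimize a first-order criterion and place everything else in a burn-in or remainder. Recent work treats finite model classes (Chatzikiriakos et al., 2025) and centered excitation (Ito and Proutiere, 2026). Wagenmaker and Foster (2023) study when asymptotic instance-optimal rates take effect in general decision making.

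**Estimating smooth functionals.** For a fixed design, higher-order variance bounds go back to Bhattacharyya (1946). Bias removal in high dimension is developed by Nemirovski (2000) and Koltchinskii and Zhilova (2021), and our estimator is the classical unbiased estimator of a polynomial in a Gaussian mean. Hamilton and Watts (1985) proposed a second-order design criterion. The new issue here is that the design is adaptive, in both the upper and the lower bound.

**Borrowed techniques.** Lemma 6.1 extends to normed spaces an anti-concentration inequality of Kane (2011), whose rotation argument we use. Kelley and Meka (2022) give a scalar version for higher derivatives. Working downward in degree resembles the Nisan–Smolensky bound for decision trees (see Buhrman and de Wolf, 2002). The weights in Lemma A.2 are those of Deshpande et al. (2018).

### 1.5 Organization

Section 2 defines the complexity, and Section 3 shows why its terms are needed. Section 4 states the algorithm and theorems. Sections 5 and 6 contain the two main arguments. Appendix A transfers them to dynamical systems, and Appendix B proves the results of Section 3.

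## 2 Summary of Results

Let $\mathcal U$ be the set of spectral measures of real stationary inputs with power at most $\gamma^2$. For stable $\theta$ and $U\in\mathcal U$, the stationary covariance of $z_t$ is
$$\Gamma(\theta,U)=\Gamma^w(\theta)+\int H_\theta(\omega)\,U(d\omega)\,H_\theta(\omega)^*,\qquad H_\theta(\omega)=\begin{bmatrix}(e^{i\omega}I-A)^{-1}B\\ I\end{bmatrix},$$
where $\Gamma^w(\theta)=\operatorname{diag}(\sum_{t\ge0}A^tA^{t\top},0)$. The *design set* $\mathcal C(\theta)=\{\Gamma(\theta,U):U\in\mathcal U\}$ is compact and convex. Isotropic white noise $U_{\rm wn}$ satisfies
$$\Gamma(\theta,U_{\rm wn})\succeq D:=\operatorname{diag}\big(I,\tfrac{\gamma^2}{d_u}I\big).$$
A $d\times d$ precision matrix acts on the rows of $\theta$ independently.

For $\Gamma\succ0$, let $Z_\Gamma=(X+iX')/\sqrt2$, where $X,X'$ are independent $\mathcal N(0,\Gamma^{-1})$ variables. For a homogeneous polynomial $Q$, put
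$$N_\Gamma(Q)=\big(\mathbb E\|Q[Z_\Gamma]\|^2\big)^{1/2}.$$
Write $f_j(\theta)[v]=\nabla^jf(\theta)[v,\dots,v]/j!$ for the $j$-th Taylor term.

**Definition 2.1 (Higher-order design values).** Using the norm $\|\cdot\|_\theta$, set
$$\Phi_j(\theta)=\inf_{0\prec\Gamma\in\mathcal C(\theta)}N_\Gamma(f_j(\theta))^2,\qquad \Psi_k(\theta;n)=\sum_{j=1}^k\frac{\Phi_j(\theta)}{n^j}.$$

For a Euclidean norm,
$$N_\Gamma(f_j)^2=\tfrac1{j!}\big\langle\nabla^jf,\,(\Gamma^{-1})^{\otimes j}\,\nabla^jf\big\rangle. \tag{2.1}$$
Thus $\Phi_1$ is, up to a universal constant, the criterion of Wagenmaker et al. (2021).

Each objective (2.1) is convex in $\Gamma$. Indeed, $((\Gamma+\Gamma')/2)^{-1}$ is dominated by the matrix geometric mean of $\Gamma^{-1}$ and $\Gamma'^{-1}$. That mean commutes with tensor powers and is dominated by the arithmetic mean (Ando, 1979).

**Theorem 2.1 (Informal).** *Take $k$ logarithmic in $T$ and $F$, and let $T\ge\operatorname{poly}(S)\,d^2\cdot\operatorname{polylog}$. CASCADE has risk at most $\Psi_k(\theta_\star;T/\operatorname{polylog})$. Every algorithm has risk at least $\Psi_k(\theta;T\cdot\operatorname{polylog})$ at most systems $\theta$ in a statistical neighborhood of $\theta_\star$. Both bounds hold up to an arbitrarily small inverse polynomial in $T$.*

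No lower bound can hold at every $\theta$, since a constant decision is perfect at one instance.

*Proof sketch.* Suppose $f$ has degree $k$. Its top term is known, so the agent can solve the order-$k$ design problem without data. The error in estimating the next term is controlled by the order-$k$ objective, which has just been minimized. This repeats down to order zero.

For the lower bound, a Gaussian prior gives a Gaussian posterior under any exploration policy. At a random Gaussian point, a polynomial is rarely much smaller than its derivatives. We apply this to $f-\hat a$.

## 3 Higher-Order Terms Are Unavoidable

Let $d_x=1$, $\gamma=1$ and $B=b^\top$, and let $f$ depend only on $b$. We have $(\Gamma^{-1})_{uu}\succeq(\Gamma_{uu})^{-1}$, with equality for inputs that are white in time. The design problems therefore reduce to problems over the trace ball $\{\Gamma\succeq0:\operatorname{tr}\Gamma\le1\}$.

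**Proposition 3.1 (The first order is not enough).** *Let $d_u=m$ and $f=b^\top b$. Then $\Phi_1=4|b|^2$ and $\Phi_2=2m^3$. Under isotropic white noise the two objectives equal $4m|b|^2$ and $2m^3$. If $A=0$ is known, least squares followed by certainty equivalence has mean squared error at least $m^4/T^2$ for every deterministic full-rank input sequence, even one chosen with knowledge of $b$.*

Near $|b|=1$, the optimal risk is thus $1/T+m^3/T^2$ up to logarithms. The Fisher criterion predicts that directed exploration beats white noise by a factor of $m$. At $T\approx m^2$, no algorithm beats it by more than logarithmic factors. The predicted gain arrives at $T\approx m^3$, where certainty equivalence with an oracle input is still worse by a factor of $m$.

**Proposition 3.2 (No fixed order is enough).** *For all $j,m\ge2$, there are a scalar polynomial of degree $j$ in at most $jm^{2^{j-1}}$ variables and a design $\Gamma_0$ in the trace ball with the following property. The value $\Phi_j$ is a positive constant, and for every $T$ and $\theta\sim\mathcal N(0,(T\Gamma_0)^{-1})$,*
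$$\mathbb E\,\Psi_{j-1}(\theta;T)\le\frac{C_j}{m}\cdot\frac{\Phi_j}{T^j}.$$

**Proposition 3.3 (A quadratic burn-in is necessary).** *Let $d_x=2$, $d_u=m$, $1\le\gamma^2\le m$ and $C\le T\le m^2/\gamma^4$. There are a linear task and a family of systems with $S=O(\gamma)$ and $\Psi_k(\theta;T)\le4/(\gamma^2T)$ such that every algorithm has $\mathcal R\ge c/T$, with probability at least $1/3$, on some member.*

Taking $\gamma$ to be a small power of $m$ shows that Theorem 2.1 fails if $d^2$ is replaced by $d^{2-\eta}$, for any $\eta>0$.

## 4 Formal Results and Algorithm

### 4.1 Known Designs

Let $\theta\in\mathbb R^p$ and fix one norm on decisions. Let $\mathcal C$ be a known compact convex set of positive semidefinite matrices, containing some $\Gamma_\circ\succ0$. Use $\mathcal C$ in Definition 2.1.

A *query* $(m,\Gamma)$ with $\Gamma\in\mathcal C$ costs $m>0$ and returns $(m\Gamma)^{1/2}\theta+\mathcal N(0,I)$. When $\Gamma\succ0$, this is an observation $Y\sim\mathcal N(\theta,(m\Gamma)^{-1})$, and we call $m\Gamma$ its precision. An algorithm makes finitely many adaptive queries of total cost at most $T$.

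**Algorithm 1 (CASCADE).** The input is a polynomial $f$ of degree at most $k$ and a budget $T$. Set $n=T/(256k^3)$ and $G_{k+1}=n\Gamma_\circ$. For $j=k,k-1,\dots,0$:

1. **Estimate.** If $j=k$, set $\hat Q_k=f_k$, which does not depend on $\theta$. Otherwise, query $Y$ with precision $128kG_{j+1}$ and set
$$\hat Q_j=\mathbb E_{X'}\,f_j(Y+iX'),\qquad X'\sim\mathcal N\big(0,(128kG_{j+1})^{-1}\big).$$
2. **Design.** If $j\ge1$, choose $\Gamma_j\in\arg\min_{\Gamma\in\mathcal C}N_{G_{j+1}+n\Gamma}(\hat Q_j)$ and set $G_j=G_{j+1}+n\Gamma_j$.

Return $\hat a=\hat Q_0$.

The estimates are real because $X'$ is symmetric. Each $G_j/n$ is a sum of at most $k+1$ designs. By convexity, each of the $k$ queries costs at most $256k^2n$, so the budget is respected.

**Theorem 4.1.** *Let $f$ be a polynomial of degree at most $k$ with values in a normed space, and let $T>0$.*

*(a) For every $\theta$, CASCADE satisfies*
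$$\mathbb E\|\hat a-f(\theta)\|^2\le\Psi_k\big(\theta;\,T/(512k^3)\big).$$

*(b) Let $\theta$ have a Gaussian distribution with any mean and with precision $0\prec\Lambda\preceq T\Gamma_0$, for some $\Gamma_0\in\mathcal C$. For every algorithm and $\delta\in(0,1)$, with probability at least $1-\delta$ over $\theta$ and the run,*
$$\|\hat a-f(\theta)\|^2\ge\Psi_k\big(\theta;\,Ck^5T/\delta^3\big).$$

The gap between these bounds does not depend on the dimension, the norm, the design set or the coefficients of $f$.

### 4.2 Linear Dynamical Systems

Lemma A.2 shows how to simulate a query with a stretch of the trajectory. Put $L=k+\log(T/\delta)$ and $n_0=T/(CL^2)$.

**Algorithm 2 (CASCADE for dynamical systems).**

1. Simulate a query of precision $n_0D$, using white noise, and call the answer $\theta_0$.
2. Let $P$ be the degree-$k$ Taylor polynomial of $f$ at $\theta_0$, and let $\hat{\mathcal C}=\mathcal C(\theta_0)+D$. If these are undefined, stop and output any decision.
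3. Run Algorithm 1 with $P$, $\hat{\mathcal C}$, the norm $\|\cdot\|_{\theta_0}$ and budget $n_0$, simulating its queries. Repeat this $\lceil8\log(4/\delta)\rceil$ times.
4. Return the output that is the center of the smallest ball containing more than half of the outputs.

**Theorem 4.2.** *Suppose Assumption 1 holds. Let $k\ge1$ and $\delta\in(0,1/2)$.*

*(a) If $T\ge S^Cd^2L^C$, Algorithm 2 respects the power budget and, with probability at least $1-\delta$,*
$$\mathcal R(\hat a;\theta_\star)\le\Psi_k\big(\theta_\star;\,T/(CL^5)\big)+CF^24^{-k}.$$

*(b) Let $T\ge(S/\delta)^Cd^2k$. Fix any $\Gamma_0\in\mathcal C(\theta_\star)$ and draw $\theta\sim\mathcal N\big(\theta_\star,(T(\Gamma_0+D))^{-1}\big)$. For every algorithm, with probability at least $1-\delta$ over $\theta$ and the run, $\theta$ is stable, lies in the ball of Assumption 1, and satisfies*
$$\mathcal R(\hat a;\theta)\ge\Psi_k\big(\theta;\,Ck^5T/\delta^4\big)-CF^24^{-k}.$$

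*If $f$ is a polynomial of degree at most $k$, both additive terms can be omitted.*

For LQR, this replaces the remainders $d_x^5/T^{3/2}$ and $d_x^5/T^{5/4}$ of Wagenmaker et al. (2021) by terms that match from above and below. For a fixed system and $T\to\infty$, their bounds remain sharper by logarithmic factors.

## 5 Upper Bounds for Polynomial Tasks

If $Z$ is a centered, circularly symmetric complex Gaussian and $g$ is a polynomial, averaging over the phase of $Z$ gives
$$\mathbb E\,g(w+Z)=g(w). \tag{5.1}$$
If $\Gamma\preceq\Gamma'$, then $Z_\Gamma$ is distributed as $Z_{\Gamma'}$ plus an independent variable of this kind. By (5.1), Jensen's inequality and homogeneity, every $Q$ of degree $j$ satisfies
$$N_{\Gamma'}(Q)\le N_\Gamma(Q),\qquad N_{n\Gamma}(Q)=n^{-j/2}N_\Gamma(Q). \tag{5.2}$$
Also, $N_\Gamma$ obeys the triangle inequality. In this section, $f_l$ without an argument means $f_l(\theta)$.

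**Lemma 5.1.** *Fix $0\le j<k$ and condition on the rounds before round $j$. With $G=G_{j+1}$,*
$$\big(\mathbb E\,N_G(\hat Q_j-f_j)^2\big)^{1/2}\le\sqrt e\sum_{l>j}8^{\,j-l}N_G(f_l).$$

*Proof.* Let $Z,Z'$ be independent copies of $Z_G$. The variable $Y-\theta+iX'$ is distributed as $Z'/(8\sqrt k)$. By Jensen's inequality, the left side is at most the $L^2$ norm of
$$f_j\Big(\theta+\frac{Z'}{8\sqrt k}\Big)[Z]-f_j[Z]=\sum_{l>j}8^{\,j-l}f_{l,j}\big[Z,Z'/\sqrt k\big].$$
Here $f_{l,j}[v,w]$ is the part of $f_l[v+w]$ that has degree $j$ in $v$. The identity follows by expanding $f(\theta+w+v)$ in two ways. We can extract this part by averaging:
$$f_{l,j}[v,w]=\frac1{2\pi}\int_0^{2\pi}e^{-ijt}f_l[e^{it}v+w]\,dt .$$
For each $t$, the variable $e^{it}Z+Z'/\sqrt k$ is distributed as $(1+1/k)^{1/2}Z_G$. Hence $f_{l,j}[Z,Z'/\sqrt k]$ has $L^2$ norm at most $(1+1/k)^{l/2}N_G(f_l)\le\sqrt e\,N_G(f_l)$. ∎

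**Proof of Theorem 4.1(a).** Put $\varphi_j=(\Phi_j(\theta)/n^j)^{1/2}$ and $a_j=(\mathbb E\,N_{G_j}(f_j)^2)^{1/2}$. The $a_j$ are finite because $G_j\succeq n\Gamma_\circ$.

Let $G=G_{j+1}$ and let $\Gamma\in\mathcal C$ be positive definite. By (5.2) and the choice of $\Gamma_j$,
$$\begin{aligned}N_{G_j}(f_j)&\le N_{G_j}(\hat Q_j)+N_G(\hat Q_j-f_j)\\&\le N_{G+n\Gamma}(\hat Q_j)+N_G(\hat Q_j-f_j)\\&\le N_{n\Gamma}(f_j)+2N_G(\hat Q_j-f_j).\end{aligned}$$
Take the infimum over $\Gamma$ and apply Lemma 5.1. Since $G\succeq G_l$ for every $l>j$, Minkowski's inequality gives
$$a_j\le\varphi_j+2\sqrt e\sum_{l>j}8^{\,j-l}a_l .$$
Summing over $j\ge1$ and using $2\sqrt e/7<1/2$, we obtain $\sum_ja_j\le2\sum_j\varphi_j$. Lemma 5.1 with $j=0$ now yields
$$\big(\mathbb E\|\hat a-f(\theta)\|^2\big)^{1/2}\le\frac{\sqrt e}8\sum_la_l\le\sum_j\varphi_j .$$
By Cauchy–Schwarz, $(\sum_j\varphi_j)^2\le\sum_j2^j\varphi_j^2=\Psi_k(\theta;n/2)$. ∎

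## 6 Lower Bounds for Adaptive Exploration

**Lemma 6.1.** *Let $P$ be a polynomial of degree at most $k$ with values in a normed space $V$. Let $X$ be Gaussian with precision $\Gamma\succ0$. With probability at least $1-\delta$,*
$$N_\Gamma(P_j(X))\le K^j\|P(X)\|\quad\text{for all }1\le j\le k,\qquad\text{where } K=\frac{Ck^2}\delta\log\frac{2k}\delta.$$

*Proof.* After an affine change of variables, $X$ is standard Gaussian. Fix $\delta_1\in(0,1)$.

*Step 1: one variable.* Let $\phi\not\equiv0$ be a $V$-valued trigonometric polynomial of degree at most $k$. Write $\phi(t)=e^{-ikt}q(e^{it})$ with $\deg q\le2k$.

The function $\log\|q\|$ is subharmonic on $\mathbb C$ and equals $(\deg q)\log|z|+O(1)$ at infinity. By the Riesz representation theorem (Hayman and Kennedy, 1976),
$$\log\|q(z)\|=\text{const}+\int\log|z-\zeta|\,\mu(d\zeta)$$
for a positive measure $\mu$ of mass $\deg q$. Cauchy's estimate on a disc of radius $\rho$ then gives, wherever $q(z)\ne0$,
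$$\|q'(z)\|\le\rho^{-1}\|q(z)\|\,e^{J(z)},\qquad J(z)=\int\log\Big(1+\frac\rho{|z-\zeta|}\Big)\mu(d\zeta).$$
We have $|e^{it}-\zeta|\ge|t-\arg\zeta|/\pi$ whenever $|t-\arg\zeta|\le\pi$. So, for uniform $t$,
$$\mathbb E\,J(e^{it})\le2k\int_0^1\log(1+\rho/s)\,ds\le2k\rho\big(1+\log(1+1/\rho)\big).$$
Choose $1/\rho=C(k/\delta_1)\log(2k/\delta_1)$ so that this is at most $\delta_1$. Since $\|\phi'\|\le\|q'\|+k\|q\|$, Markov's inequality gives
$$\mathbb P_t\big(\|\phi'(t)\|>K_1\|\phi(t)\|\big)\le\delta_1,\qquad K_1:=e/\rho+k.$$
This also holds trivially when $\phi\equiv0$.

*Step 2: one derivative.* Let $Y$ be an independent standard Gaussian, and apply Step 1 to $\phi(t)=P(X\cos t+Y\sin t)$. For every $t$, the pair $(X\cos t+Y\sin t,\,-X\sin t+Y\cos t)$ is distributed as $(X,Y)$. Therefore
$$\mathbb P\big(\|\nabla P(X)[Y]\|>K_1\|P(X)\|\big)\le\delta_1 .$$
A centered Gaussian vector $W$ in a normed space satisfies $\mathbb E\|W\|^4\le C(\mathbb E\|W\|^2)^2$ (Ledoux and Talagrand, 1991, Corollary 3.2). By the Paley–Zygmund inequality, $\|W\|^2\ge\frac12\mathbb E\|W\|^2$ with probability at least $c$. Applying this conditionally on $X$, we find that
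$$\big(\mathbb E_Y\|\nabla P(X)[Y]\|^2\big)^{1/2}\le\sqrt2K_1\|P(X)\| \tag{6.1}$$
with probability at least $1-\delta_1/c$.

*Step 3: iteration.* Let $Y_1,Y_2,\dots$ be independent standard Gaussians. The map $x\mapsto\nabla^jP(x)[Y_1,\dots,Y_j]$ is a polynomial of degree at most $k$ with values in the normed space $L^2(V)$. Apply (6.1) to it for $j=0,\dots,k-1$, with $\delta_1=c\delta/k$. With probability at least $1-\delta$, for all $j\le k$,
$$\big\|\nabla^jP(X)[Y_1,\dots,Y_j]\big\|_{L^2}\le(\sqrt2K_1)^j\|P(X)\|.$$

*Step 4: equal arguments.* Fix $X$ and write $M=\nabla^jP(X)$. Let $Z_1,\dots,Z_j$ be independent copies of $Z_I$, and set $Z=j^{-1/2}\sum_aZ_a$. The family $(Z_a-Z/\sqrt j)_a$ is circularly symmetric and independent of $Z$. So (5.1) gives
$$\mathbb E\big[M[Z_1,\dots,Z_j]\mid Z\big]=j^{-j/2}M[Z,\dots,Z].$$
Use Jensen's inequality and $j^{j/2}\le j!$, and then split each $Z_a$ into real and imaginary parts:
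$$N_I(P_j(X))\le\|M[Z_1,\dots,Z_j]\|_{L^2}\le2^{j/2}\|M[Y_1,\dots,Y_j]\|_{L^2}.$$
The lemma follows, as $2K_1\le K$. ∎

**Proof of Theorem 4.1(b).** Condition on the observations and the algorithm's random seed. The rules for choosing queries contribute no $\theta$-dependent factor to the likelihood. The posterior is therefore Gaussian, with precision
$$\Lambda_T=\Lambda+\sum_am_a\Gamma_a\preceq2T\Gamma'$$
for some data-dependent $\Gamma'\in\mathcal C$.

Under this conditioning $\hat a$ is a constant. Apply Lemma 6.1 to $P=f-\hat a$. By (5.2), with conditional probability at least $1-\delta$,
$$\frac{\Phi_j(\theta)}{(2T)^j}\le N_{\Lambda_T}(f_j(\theta))^2\le K^{2j}\|\hat a-f(\theta)\|^2\qquad\text{for all } 1\le j\le k.$$
Divide by $(2K^2)^j$ and sum to obtain $\Psi_k(\theta;4K^2T)\le\|\hat a-f(\theta)\|^2$. Finally, $4K^2\le Ck^5/\delta^3$. ∎

## 7 Conclusion

In high dimension, the cost of completing a task is governed by all derivatives of the optimal decision. An agent can meet this cost by planning for those derivatives in decreasing order. Several questions remain.

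- The design steps are convex for Euclidean losses, but involve tensors of size $d^{O(k)}$. Is there a polynomial-time implementation when $k$ is logarithmic?
- We allow any norm, but require an analytic decision map. What is the analogue for $\mathcal H_\infty$ synthesis or constrained control?
- Below the quadratic burn-in, the agent must also learn how to steer the system. What is the instance-optimal complexity in that regime?

## Appendix A: Proof of Theorem 4.2

### A.1 Preliminaries

Write $\operatorname{poly}(S)$ for a fixed power of $S$. Call a real $\theta$ *near* if $\|\theta-\theta_\star\|_{\rm op}\le r$, where $r\le1/(16S)$ is a sufficiently small inverse power of $S$. By a Neumann series, near systems are stable and have resolvent norm at most $2S$ on the unit circle.

Let $\Pi=\operatorname{diag}(I,0)$, so that $\Gamma^w\succeq\Pi$. For near $\theta,\theta'$, the resolvent identity shows that $H_\theta-H_{\theta'}$ and $\Gamma^w(\theta)-\Gamma^w(\theta')$ have norm at most $r\operatorname{poly}(S)$. Both vanish outside the state rows. Consequently
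$$\Gamma(\theta',U)\preceq\Gamma^w(\theta)+2\int H_\theta\,U(d\omega)\,H_\theta^*+r\operatorname{poly}(S)\,\Pi\preceq2\Gamma(\theta,U). \tag{A.1}$$

We work in the norm $\|\cdot\|_{\theta_\star}$. Changing to the norm of a near system costs a constant factor. Such factors are absorbed using $a\Psi_k(\theta;n)\le\Psi_k(\theta;n/a)$ for $a\ge1$. A superscript on $\Psi_k$ indicates the decision map.

**Lemma A.1 (Truncation).** *Let $\theta,\theta_0$ be near, and let $P$ be the degree-$k$ Taylor polynomial of $f$ at $\theta_0$. Then $\|f(\theta)-P(\theta)\|\le F2^{-k}$. For $n\ge\operatorname{poly}(S)d^2k$,*
$$\Psi^P_k(\theta;2n)\le2\Psi^f_k(\theta;n)+2F^24^{-k},$$
*and the same holds with $f$ and $P$ exchanged.*

*Proof.* Cauchy's estimate gives $\|f_j(\theta_0)[v]\|\le F(2S\|v\|_{\rm op})^j$. Thus $g=f-P$ is bounded by $F2^{-k}$ within distance $1/(4S)$ of $\theta_0$, and hence within distance $1/(8S)$ of $\theta$. A second application gives
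$$\|g_j(\theta)[v]\|\le F2^{-k}(8S\|v\|_{\rm op})^j.$$
Since $D^{-1}\preceq S^2d\,I$, the moment bound for the norm of a Gaussian matrix gives $\mathbb E\|Z_D\|_{\rm op}^{2j}\le(CS^2d(d+j))^j$. Therefore $\sum_{j=1}^kN_{nD}(g_j(\theta))^2\le F^24^{-k}$.

For positive definite $\Gamma\in\mathcal C(\theta)$, let $\Gamma'=(\Gamma+\Gamma(\theta,U_{\rm wn}))/2$. Then (5.2) gives $N_{2n\Gamma'}(P_j)\le N_{n\Gamma}(f_j)+N_{nD}(g_j)$. Square, minimize over $\Gamma$ and sum over $j$. This last step is symmetric in $f$ and $P$. ∎

### A.2 Gaussian Observations from One Trajectory

The least squares estimator is not Gaussian in a dynamical system. We use a different estimator.

Suppose that $U\in\mathcal U$ and $\Gamma$ have been chosen from the past and satisfy
$$D\preceq\Gamma\preceq2\big(\Gamma(\theta_\star,U)+D\big). \tag{A.2}$$
To simulate the query $(m,\Gamma)$, play $\lceil CmL/\ell\rceil$ independent input segments of length $\ell=\operatorname{poly}(S)$. Draw each from the stationary Gaussian process with spectral measure $U'=(U+U_{\rm wn})/2$. Every input has expected power at most $\gamma^2$.

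Starting from $M=I$, compute
$$\zeta_t=\Gamma^{-1/2}z_t,\qquad v_t=\frac{M_{t-1}\zeta_t}{m+|\zeta_t|^2},\qquad M_t=M_{t-1}-v_t\zeta_t^\top .$$
Direct expansion gives $M_{t-1}M_{t-1}^\top-M_tM_t^\top=(2m+|\zeta_t|^2)v_tv_t^\top$. Hence $\sum_tv_tv_t^\top\preceq I/(2m)$.

Draw $\Xi_1$ with independent $\mathcal N(0,I/(2m)-\sum_tv_tv_t^\top)$ rows, and $\Xi_2$ with independent $\mathcal N(0,1/(2m))$ entries. Return
$$Y=\Big(\sum_tx_{t+1}v_t^\top+\Xi_1+\Xi_2\Big)\Gamma^{-1/2}.$$

**Lemma A.2.** *Suppose that $\operatorname{poly}(S)d^2L^2\le m\le T$ and that all earlier inputs were also generated in this way. The total variation distance between the law of $Y$ given the past and $\mathcal N(\theta_\star,(m\Gamma)^{-1})$, restricted to the event (A.2), has expectation at most $\delta/(4T)$.*

*Proof.* Let $M$ be the final value of $M_t$. Since $\sum_t\zeta_tv_t^\top=I-M^\top$,
$$(Y-\theta_\star)\Gamma^{1/2}=\Big(\sum_tw_tv_t^\top+\Xi_1\Big)+\Xi_2-\theta_\star\Gamma^{1/2}M^\top .$$
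Each $v_t$ is determined before $w_t$. For any real matrix $W$, the process
$$\exp\Big(i\sum_{s\le t}w_s^\top Wv_s+\tfrac12\sum_{s\le t}|Wv_s|^2\Big)$$
is therefore a bounded martingale. Integrating out $\Xi_1$ first, we see that the term in parentheses has characteristic function $\exp(-\|W\|_{\rm F}^2/(4m))$. Its entries are exactly independent $\mathcal N(0,1/(2m))$ variables.

Without the last term, $Y$ would have the required law. Conditioning on everything except $\Xi_2$, that term changes the law by at most
$$\mathbb E\min\big\{1,\ \operatorname{poly}(S)\sqrt m\,\|M\|_{\rm F}\big\} \tag{A.3}$$
in total variation. It remains to show that $M$ is small.

*Excitation.* Let $z_t^0$ be the response to one segment from the zero state. The stationary response to the same inputs and noise is $z^0_t+(A_\star^tx^{\rm st}_0,0)$. Write $\Gamma'=\Gamma(\theta_\star,U')$. Since $\|\Gamma'\|_{\rm op}$ and $\|\Gamma^w\|_{\rm op}$ are at most $\operatorname{poly}(S)$,
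$$\ell\,\Gamma'\preceq2\sum_{t<\ell}\mathbb E\,z_t^0z_t^{0\top}+\operatorname{poly}(S)\,\Pi .$$
As $\Pi\preceq\Gamma'$, a large enough $\ell$ gives $\sum_{t<\ell}\mathbb E\,z_t^0z_t^{0\top}\succeq\ell\Gamma'/4\succeq\ell\Gamma/16$. A nonzero starting state only adds a conditional mean. So the matrix $\Sigma=m^{-1}\sum_t\zeta_t\zeta_t^\top$ of any one segment has conditional expectation at least $\ell I/(16m)$.

*Contraction.* A segment multiplies $M$ on the right by
$$R=\prod_t\Big(I-\frac{\zeta_t\zeta_t^\top}{m+|\zeta_t|^2}\Big).$$
Put $s=\operatorname{tr}\Sigma$. All partial products are contractions within distance $s$ of $I$. Telescoping gives $\|R-I+\Sigma\|_{\rm op}\le2s^2$, and so
$$RR^\top\preceq I-2\Sigma+5s^2I .$$

Cauchy's formula gives $\|A_\star^t\|_{\rm op}\le2S(1-\frac1{2S})^t$. Gaussian tail bounds for the inputs and noise then show that $|x_t|^2\le\operatorname{poly}(S)dL$ for all $t$, except with probability $\delta/(8T)$.

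We have $|\zeta_t|^2\le|x_t|^2+d_u|u_t|^2/\gamma^2$. If a segment starts from a state obeying the bound above, it follows that $\mathbb E[s^2\mid\text{past}]\le\operatorname{poly}(S)d^2L^2/m^2$. The condition on $m$ then gives
$$\mathbb E[RR^\top\mid\text{past}]\preceq\Big(1-\frac{\ell}{16m}\Big)I.$$
Iterating, the expectation of $\|M\|_{\rm F}^2$ on the event that every segment starts from such a state is at most $de^{-CL/16}$. Since $S,d,m\le T$, a large enough $C$ makes (A.3) at most $\delta/(4T)$. ∎

### A.3 Proof of the Upper Bound

The queries have total cost $O(n_0L)$, so simulating them takes $O(n_0L^2)\le T$ steps. Each query has $m\ge n_0/(256k^3)$, which meets the condition of Lemma A.2.

The first query satisfies (A.2). An exact answer to it has operator-norm error at most $\operatorname{poly}(S)\sqrt{d(d+L)/n_0}\le r$, except with probability $\delta/4$. If $\theta_0$ is near, (A.1) shows that every $\Gamma(\theta_0,U)+D$ satisfies (A.2). There are at most $T$ queries. We may therefore couple the run to one with exact Gaussian answers and near $\theta_0$, except with total probability $\delta/2$.

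By (A.1), each element of $\mathcal C(\theta_\star)$ is dominated by twice an element of $\hat{\mathcal C}$. Theorem 4.1(a) then shows that each repetition has mean squared distance from $P(\theta_\star)$, in the norm $\|\cdot\|_{\theta_0}$, at most
$$\psi:=\Psi^P_k\big(\theta_\star;\,T/(CL^5)\big).$$
Given $\theta_0$, the repetitions are independent. By the inequalities of Markov and Hoeffding, more than half of them lie within $2\sqrt\psi$ of $P(\theta_\star)$, except with probability $\delta/4$. The selected ball then has radius at most $4\sqrt\psi$ and contains one of these points. Its center is within $6\sqrt\psi$ of $P(\theta_\star)$. Lemma A.1 completes the proof. ∎

### A.4 Proof of the Lower Bound

Let $P$ be the Taylor polynomial of $f$ at $\theta_\star$. For any policy, the posterior of $\theta$ is Gaussian with precision
$$\Lambda_T=T(\Gamma_0+D)+\sum_tz_tz_t^\top .$$
Write $z_t=z^u_t+z^w_t$, the responses to the realized inputs and to the noise. Each of the following fails with probability at most $\delta$.

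1. The conclusion of Lemma 6.1 holds for $P-\hat a$ under the posterior.
2. The system $\theta$ is near. Indeed, $\mathbb E\|\theta-\theta_\star\|_{\rm op}^2\le CS^2d^2/T$.
3. The energy satisfies $\sum_t|u_t|^2\le\gamma^2T/\delta$.
4. If $\theta$ is near, then $\sum_tz^w_tz_t^{w\top}\preceq2T\Gamma^w(\theta)$.

To check item 4, note that the mean of the sum is at most $T\Gamma^w(\theta)$. Each entry is a Gaussian quadratic form given by a matrix of rank at most $T$ and norm at most $(2S)^2$, so its variance is at most $32S^4T$. The Frobenius deviation therefore exceeds $T$ with probability at most $32S^4d^2/T\le\delta$. Now use $\Pi\preceq\Gamma^w(\theta)$.

Suppose all four hold. Extend the inputs by zero and let $\hat u$ be their Fourier transform. The measure $U=(\delta/T)\,\hat u\hat u^*\,d\omega/2\pi$ lies in $\mathcal U$. Parseval's identity gives
$$\sum_tz^u_tz_t^{u\top}\preceq\frac T\delta\int H_\theta\,U(d\omega)\,H_\theta^* .$$
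Hence $\sum_tz_tz_t^\top\preceq(4T/\delta)\Gamma(\theta,U)$. Together with (A.1) and $D\preceq\Gamma(\theta,U_{\rm wn})$, this gives $\Lambda_T\preceq(CT/\delta)\Gamma'$ for some $\Gamma'\in\mathcal C(\theta)$.

As in the proof of Theorem 4.1(b),
$$\|\hat a-P(\theta)\|^2\ge\Psi^P_k\big(\theta;\,Ck^5T/\delta^4\big).$$
Apply Lemma A.1 and replace $\delta$ by $\delta/4$. If $f$ has degree at most $k$, then $P=f$ in both parts of the theorem, and there is no additive term. ∎

## Appendix B: Proofs for Section 3

**Proof of Proposition 3.1.** By (2.1), the two objectives are $4b^\top\Gamma^{-1}b$ and $2\operatorname{tr}\Gamma^{-2}$. Their infima over the trace ball are $4|b|^2$ and $2m^3$, and white noise corresponds to $\Gamma=I/m$.

For deterministic inputs with Gram matrix $\Sigma$, least squares gives $\hat b\sim\mathcal N(b,\Sigma^{-1})$. The bias of $|\hat b|^2$ is $\operatorname{tr}\Sigma^{-1}\ge m^2/T$. ∎

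**Proof of Proposition 3.2.** Split $\theta$ into blocks $\theta_1,\dots,\theta_j$ of dimensions $d_a=m^{2^{a-1}}$ for $a<j$ and $d_j=\prod_{a<j}d_a$. Set
$$f(\theta)=\langle\theta_j,\ \theta_1\otimes\cdots\otimes\theta_{j-1}\rangle,\qquad\Gamma_0=\bigoplus_{a=1}^j\frac{I_{d_a}}{jd_a}.$$

*The top order.* The order-$j$ objective is convex. It is invariant under the transformations $(O_1,\dots,O_{j-1},\pm O_1\otimes\cdots\otimes O_{j-1})$ with $O_a$ orthogonal. Averaging over them, we may take $\Gamma=\bigoplus_ac_aI$. The objective is then $d_j/\prod_ac_a$, subject to $\sum_ac_ad_a\le1$. So $\Gamma_0$ is optimal, and
$$\Phi_j/T^j=v:=d_j\prod_{a=1}^j(jd_a/T).$$

*The lower orders.* For a nonempty proper subset $E\subset\{1,\dots,j\}$, let $f_E[Z]$ be $f$ with $\theta_a$ replaced by $Z_a$ for each $a\in E$. Then $f_l(\theta)=\sum_{|E|=l}f_E$. Summing the variances of the monomials gives $\mathbb E_\theta N_{T\Gamma_0}(f_E)^2=v$.

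Let $a=\max E$. The multilinear form $f_E$ depends on $Z_a$ only through its projection onto a subspace $W_E$ of dimension at most
$$\prod_{a'\in E\setminus\{a\}}d_{a'}\le d_a/m .$$
For $a<j$, the inequality holds because $\prod_{a'<a}d_{a'}=d_a/m$. For $a=j$, it holds because $E$ omits a block.

The design
$$\Gamma=\tfrac12\Gamma_0+2^{-j-1}\sum_E\frac m{d_{\max E}}\operatorname{Proj}_{W_E}$$
has trace at most one. For each $E$, discard the other projections using (5.2). The precision on $W_E$ is then at least $c_jm$ times that of $\Gamma_0$, and elsewhere it is at least half that of $\Gamma_0$. Hence $N_\Gamma(f_E)^2\le(C_j/m)N_{\Gamma_0}(f_E)^2$. Apply the triangle inequality over $E$ and take expectations. ∎

**Proof of Proposition 3.3.** Consider
$$x^{(1)}_{t+1}=b^\top u_t+w^{(1)}_t,\qquad x^{(2)}_{t+1}=\alpha x^{(1)}_t+w^{(2)}_t,\qquad f(\theta)=\alpha,$$
with $\frac12\le|b|\le2$ and $|\alpha|\le1$. Assumption 1 holds with $S=O(\gamma)$. Inputs that are white in time and concentrate along $b$ give $\Phi_1\le1/(1+\gamma^2|b|^2)\le4/\gamma^2$. All higher orders vanish.

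Draw $b\sim\mathcal N(0,I/m)$ and $\alpha\sim\mathcal N(0,1/T)$ independently. The system lies in the family with probability at least $0.99$. Let $W=100\gamma^2T$, and make the policy play zero from the first time its energy would exceed $W$. This alters the run with probability at most $0.01$.

The posterior covariance of $b$ is at most $I/m$. The posterior mean $\mu_t$ is a martingale whose increments have conditional second moment at most $|u_t|^2/m^2$. By Doob's inequality,
$$\mathbb E\sum_t(b^\top u_t)^2\le W\Big(\frac1m+\mathbb E\max_t|\mu_t|^2\Big)\le\frac Wm+\frac{4W^2}{m^2}\le CT .$$
The posterior of $\alpha$ is Gaussian with precision $T+\sum_t(x_t^{(1)})^2$, which therefore has expectation at most $CT$. Markov's inequality and Gaussian anti-concentration give $|\hat a-\alpha|^2\ge c/T$ with probability at least $1/2$. After removing the two exceptional events, some member of the family has this error with probability at least $1/3$. ∎
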